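# Retrain and Relaunch: Prediction Churn Without a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability theory shows that a small change to the training set barely moves a classifier's scores. It does not show that few predictions change, since scores can lie arbitrarily close to zero. We ask whether any standard learner has low churn on every dataset, and show that kernel ridge regression does, given binary labels, a bounded kernel and fixed regularization. Train it on a random subsample of any $m$ examples. In expectation, adding or dropping one random example changes an $O(1/\sqrt m)$ fraction of the predictions. For large $m$, redrawing a fraction $\delta$ of the subsample changes an $O(\sqrt\delta)$ fraction. Both rates are optimal, and neither needs a margin or a bound on the dimension. Both fail if labels may be zero, where we find the sharp one-example rate $\sqrt{d/m}$ in dimension $d$. They also fail for the support vector machine, even in the plane.

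## 1 When Small Changes Cross Zero

Cormier, Milani Fard, Canini and Gupta [1] introduced *churn*, the fraction of test points on which two versions of a classifier disagree. They measure it for ridge regression and other learners, and reduce it with their Regress to Corrected Prediction (RCP) operator. Their theorems concern a smoothed churn, which discounts disagreements between scores smaller than a margin $\gamma$. The bounds diverge as $\gamma\to0$, so they do not control the quantity being measured.

This leaves a basic question. *Is the smoothing needed, or does ordinary retraining change few actual predictions, whatever the data?* We show that the answer depends on the loss and on whether the regression targets stay away from zero. RCP's relabeling guarantees the second property.

Our contributions are: (I) a margin-free and dimension-free bound on the churn that one example causes in kernel ridge regression, (II) a square-root law for refreshing part of its training set, (III) the sharp one-example bound for least squares in finite dimension, and (IV) examples showing that the conditions on the labels and the loss cannot be dropped.

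### 1.1 Stable Scores and Stable Decisions

Most stability results concern scores, losses or coefficients. Examples include uniform stability [2], ridge regression under the addition of many examples [3], and least squares under adversarial deletions from light-tailed data [4]. Bagging stabilizes any learner's average output over subsamples [5], but opposite flips cancel in that average, whereas churn counts both. Devroye and Wagner [6] did bound the probability of a changed decision, for local rules and potential function rules.

The closest results come from the analysis of Boolean functions. Improving on Benjamini, Kalai and Schramm [7], Peres [8] showed that perturbing a fraction $\delta$ of the votes changes a weighted majority with probability $O(\sqrt\delta)$. Following work of Kane [9], the asymptotic Gotsman–Linial conjecture was recently proved [10], giving the corresponding bound for the sign of a polynomial. By Cramer's rule, a ridge prediction in dimension $d$ is the sign of a degree-$d$ polynomial in the inclusion indicators. Hence [10] gives one-example churn $O(d/\sqrt m)$, the best margin-free bound that we can extract from earlier work. It is vacuous for $d\ge\sqrt m$, and in particular for the Gaussian kernel. We replace $d$ by $\sqrt d$ in general, and remove it for binary labels at fixed regularization.

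## 2 Churn Under Perturbed Training

Fix any pool of examples $(x_i,y_i)_{i=1}^m$. We identify inputs with their feature vectors in a Hilbert space, so kernels are included. For $T\subseteq[m]$, let $f_T=\langle w_T,\cdot\rangle$, where

$$w_T=\arg\min_w\ \frac1m\sum_{i\in T}\big(\langle w,x_i\rangle-y_i\big)^2+\lambda\|w\|^2,\qquad\lambda>0. \tag{1}$$

The classifier is $h_T=\operatorname{sgn}f_T$, with $\operatorname{sgn}0=1$. For an arbitrary test distribution, the churn is $C(T,T')=\Pr_X[h_T(X)\ne h_{T'}(X)]$.

In the spirit of the perturbed training of [1], the set $T$ is a random subsample. The indicators $s_i=\mathbb 1_{i\in T}$ are independent with mean $\rho\in(0,1)$. We write $T+i$ and $T-i$ for $T$ with $i$ included and excluded, and study two changes to $T$.

**One Example:** Let $C_i=\mathbb E\,C(T-i,T+i)$ and $\bar C=\frac1m\sum_iC_i$.

**A Refresh:** Select each index independently with probability $\delta\in(0,1]$, and redraw the selected indicators to obtain $T'$. Let $N_\delta=\mathbb E\,C(T,T')$.

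Throughout, $c$ is a positive constant that depends only on $\rho$ and may change from line to line.

## 3 Theoretical Results

Proofs are in the appendix. The first two theorems assume

$$\|x_i\|\le\kappa,\qquad 0<\eta\le|y_i|\le1, \tag{2}$$

and we set $\Lambda=1+\kappa^2/\lambda$. Binary labels have $\eta=1$.

**Theorem 1** (One Example, Any Kernel). *Under (2), for every pool and test distribution,*

$$\bar C\le\frac{c\,\Lambda^{3/2}}{\eta^2\sqrt m}.$$

Adding up this bound over the examples in a refresh is useful only when $\delta\ll1/\sqrt m$. The next theorem treats a constant fraction of the data.

**Theorem 2** (Refresh, Any Kernel). *There is an $m_0=m_0(\delta,\Lambda,\eta,\rho)$ such that, under (2), for every pool of size $m\ge m_0$ and every test distribution,*

$$N_\delta\le c\,\Lambda\ln(4\Lambda/\eta^2)\,\sqrt\delta.$$

The rates in $m$ and $\delta$ are optimal. If all $x_i=1\in\mathbb R$ and the labels are balanced, then $h_T(1)$ is a majority vote, which attains both.

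The labels matter for the following reason. The direction in which an example pushes a score is a product of two signs, one of which is the sign of its residual. Examples with nearly zero residuals can relay the fluctuations of other examples, and a long relay behaves like a parity function. Under (2), ridge shrinkage makes extremely small residuals rare, which keeps relays short.

**On the RCP Operator:** Given an anchor $f$, RCP replaces a label $y=\pm1$ by $\alpha f(x)+(1-\alpha)y$ when $yf(x)\ge0$, and by $\epsilon y$ otherwise. Suppose $|f|\le1$ and the anchor is fixed before $T$ is drawn. For $\epsilon>0$ and $\alpha<1$, condition (2) holds with $\eta=\min(\epsilon,1-\alpha)$. Both theorems therefore bound the unsmoothed churn between RCP models that share an anchor.

In finite dimension we need no assumptions at all.

**Theorem 3** (One Example, Finite Dimension). *For every pool in $\mathbb R^d\times\mathbb R$, every $\lambda>0$ and every test distribution,*

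$$\sum_{i=1}^mC_i^2\le c\,d,\qquad\text{and hence}\qquad\bar C\le c\sqrt{d/m}.$$

Thus at most $cd/t^2$ examples have $C_i\ge t$, however large or badly conditioned the dataset is.

## 4 Examples

The following constructions mark the limits of these guarantees.

**Theorem 4** (Lower Bounds). *Let $\rho=1/2$, let $m$ be sufficiently large, and test on the uniform distribution over the pool.*

*(a) For $3\le d\le m/(16\log_2m)$, there are a pool in $\mathbb R^d$ with binary labels and a $\lambda>0$ such that $\bar C\ge c\sqrt{d/m}$.*

*(b) The same bound holds with $\lambda=1$, $\|x_i\|\le2$ and labels in $\{0,1\}$.*

*(c) Replace the squared loss in (1) by the hinge loss, with $\lambda=1/32$. There is a pool in the unit disc of $\mathbb R^2$ with binary labels such that $\bar C\ge1/40$, and $N_\delta\ge1/130$ for all $\delta\ge1/m$.*

Part (a) shows that Theorem 3 is sharp and that Theorem 1 must depend on $\Lambda$. Part (b) shows that $\eta>0$ is needed. RCP produces such labels when $\epsilon=0$ and the anchor is the constant $1$.

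The learner in part (c) has uniform stability $O(1/m)$ [2]. So uniform stability, which yields the smoothed bounds of [1], cannot alone yield a vanishing bound on churn. This example uses features of exponentially varying size, and we do not claim that it is typical.

**On What Remains Open:** We do not know the optimal powers of $\Lambda$. The $m_0$ from our proof grows quickly as $\delta\to0$. The results concern one training step, and do not cover the full Markov chain of [1].

# Appendix

## A Preliminaries

It suffices to prove the upper bounds for a fixed test point $x$ and then average. Define

$$M_T=\lambda mI+\sum_{i\in T}x_ix_i^\top,\quad H_{ij}=\langle x_i,M_T^{-1}x_j\rangle,\quad a_i=\langle x,M_T^{-1}x_i\rangle,\quad r_i=y_i-f_T(x_i).$$

For a function $F$ of $T$, let $D_lF=F(T+l)-F(T-l)$. Let $b$ be any of the vectors $a$, $r$ or $(H_{ij})_i$. The Sherman–Morrison formula gives, with right sides evaluated at $T-l$,

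$$D_lf(x)=\frac{a_lr_l}{1+H_{ll}},\qquad D_lb_i=-\frac{H_{il}\,b_l}{1+H_{ll}},\qquad b_l(T+l)=\frac{b_l}{1+H_{ll}}. \tag{3}$$

In particular, *the signs of $a_l$ and $r_l$ do not depend on $s_l$.* Call a nondecreasing $g:\mathbb R\to\{0,1\}$ a *threshold*. For $G=g(f_T(x))$, equation (3) gives

$$|D_iG|=\operatorname{sgn}(a_i)\operatorname{sgn}(r_i)\,D_iG. \tag{4}$$

We also use discrete integration by parts (see [11]). Let $\xi_i=(s_i-\rho)/(\rho(1-\rho))$, and suppose that each $\phi_i$ does not depend on $s_i$. Averaging over $s_i$, and over $(s_i,s_l)$ for $i\ne l$, gives

$$\mathbb E[\phi_iD_iF]=\mathbb E[F\xi_i\phi_i],\qquad\mathbb E[\xi_i\phi_i\xi_l\phi_l]=\mathbb E[D_l\phi_i\,D_i\phi_l]. \tag{5}$$

For $|F|\le1$, Cauchy–Schwarz then yields

$$\Big(\sum_i\mathbb E[\phi_iD_iF]\Big)^2\le V(\phi):=\sum_i\frac{\mathbb E\phi_i^2}{\rho(1-\rho)}+\sum_{i\ne l}\mathbb E[D_l\phi_i\,D_i\phi_l]. \tag{6}$$

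## B Proof of Theorem 1

We show that for every $x$ and every threshold $g$, the function $G=g(f_T(x))$ satisfies

$$\sum_i\mathbb E|D_iG|\le c\,\Lambda^{3/2}\eta^{-2}\sqrt m. \tag{7}$$

We may assume $m\ge\max(729,\Lambda^3)$, since otherwise (7) is trivial. Put $\beta=\Lambda/m\le m^{-2/3}\le1/81$. From the definition of $M_T$,

$$|H_{ij}|\le\beta,\qquad\sum_{j\in T}H_{ij}^2\le H_{ii}\le\beta,\qquad f_T(x_j)=\sum_{i\in T}H_{ij}y_i,\qquad|r_j|\le1+\Lambda. \tag{8}$$

The Gram matrix has norm at most $m\kappa^2$, so $(H_{ij})_{i,j\in T}$ has norm at most $1-1/\Lambda$.

For $b\in\{a,r\}$ and $i\ne j$, let $\pi_{ij}$ indicate that $D_i\operatorname{sgn}b_j\ne0$. It depends only on $B=T-i-j$. By (3), $\pi_{ij}=1$ forces $|b_j(B)|<|b_i(B)|$. So two examples never flip each other:

$$\pi_{ij}\pi_{ji}=0. \tag{9}$$

**Lemma 1.** *For $b\in\{a,r\}$ and any threshold $g$, both of the following are at most $c\sqrt{\Lambda m}$:*

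$$Y_b(g)=\sum_{i\ne j}\mathbb E\big[s_j\,|H_{ij}(T-i)|\,|D_ig(b_j)|\big],\qquad X_b=\sum_{i\ne j}\mathbb E\big[|H_{ij}(T-i-j)|\,\pi_{ij}\big].$$

*Proof.* Let $\phi^j_i=-s_jH_{ij}(T-i)\operatorname{sgn}b_i$ for $i\ne j$, and $\phi_j^j=0$. Put $Q=\sum_jV(\phi^j)$. By (3), the summand of $Y_b(g)$ is $\mathbb E[\phi_i^jD_ig(b_j)]$. So (6) gives $Y_b(g)\le\sqrt{mQ}$ for every $g$.

Adding $j$ divides $H_{ij}$ by $1+H_{jj}\le2$. Taking $g=\mathbb 1_{[0,\infty)}$ therefore gives $X_b\le(2/\rho)\sqrt{mQ}$.

It remains to bound $Q$. By (8), its diagonal terms total at most $cm\beta=c\Lambda$. For a cross term $(i,l)$, only $j\in B=T-i-l$ contributes. With $H$ evaluated at $B$, equation (3) gives

$$|D_l\phi_i^j|\le2|H_{ij}|\pi_{li}+|H_{il}H_{lj}|.$$

Multiply this by the bound with $i$ and $l$ exchanged, and apply (8) and (9):

$$\sum_{j\in B}|D_l\phi^j_i\,D_i\phi^j_l|\le2\beta|H_{il}|(\pi_{li}+\pi_{il})+\beta^3.$$

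Hence $Q\le c\Lambda+4\beta X_b+m^2\beta^3\le c\Lambda+c\beta\sqrt{mQ}$. Since $m\beta^2\le1$, we get $Q\le c\Lambda$. $\square$

The next lemma is where the labels enter. Let

$$K=1+\lceil\Lambda\ln(4\Lambda/\eta^2)\rceil,\qquad J_0=T,\qquad J_k=\{j\in T:|r_j(T)|\le m^{-3k}\}\quad(k\ge1).$$

For $i\in T$, equation (3) gives $|D_ir_j|\ge|H_{ij}(T)\,r_i(T)|$. Consequently

$$j\in J_k,\quad i\in T\setminus J_{k-1},\quad|H_{ij}(T)|>m^{-2}\quad\Longrightarrow\quad|r_j(T-i)|>m^{-3k}. \tag{10}$$

**Lemma 2.** $\ \mathbb E|J_K|\le c\,\Lambda^{3/2}\eta^{-2}\sqrt m$.

*Proof.* Define

$$W_k=\sum_{j\in J_k}y_j^2,\qquad E_k=1+\sum_{j\in J_k}\sum_{i\in T\setminus J_{k-1}}|H_{ij}(T)|.$$

The terms of $E_k$ with $|H_{ij}|\le m^{-2}$ total at most $1$. For each other term, (10) says that removing $i$ moves $r_j$ across one of two fixed thresholds. Since $|H_{ij}(T)|\le|H_{ij}(T-i)|$, Lemma 1 gives $\mathbb EE_k\le c\sqrt{\Lambda m}$.

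Write $y_j^2=y_jr_j+y_jf_T(x_j)$ and use (8) to get

$$W_k\le\sum_{j\in J_k}\sum_{i\in J_{k-1}}y_jH_{ij}y_i+E_k. \tag{11}$$

The norm bound and $W_k\le W_{k-1}$ now give $W_k\le(1-1/\Lambda)W_{k-1}+E_k$. Iterating from $W_0\le m$,

$$W_{K-1}\le\frac{\eta^2}{4\beta}+Z,\qquad Z=\sum_{k=1}^{K-1}(1-1/\Lambda)^{K-1-k}E_k,\qquad\mathbb EZ\le c\Lambda^{3/2}\sqrt m.$$

If $W_{K-1}>\eta^2/(2\beta)$, then $W_K\le W_{K-1}\le2Z$. Otherwise the double sum in (11) for $k=K$ is at most $\beta W_KW_{K-1}/\eta^2\le W_K/2$, so $W_K\le2E_K$. In both cases $\eta^2|J_K|\le2Z+2E_K$. $\square$

*Proof of (7).* Let $t_i=r_i(T-i)$. If $i\in T$ and $|t_i|\le m^{-3K}$, then $i\in J_K$. Therefore

$$\sum_i\Pr\big[|t_i|\le m^{-3K}\big]\le\mathbb E|J_K|/\rho,$$

and Lemma 2 accounts for these examples.

We split the remaining examples by the size of $t_i$. Let $R=\beta^{-1/4}\ge m^{1/6}\ge3$. For integers $-18K\le q\le6$, define

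$$\psi_q(t)=\operatorname{sgn}(t)\max\big(0,\,1-\big|\log_R|t|-q\big|\big),\qquad\psi_q(0)=0.$$

The function $\psi_q$ is $R^{1-q}$-Lipschitz and vanishes unless $R^{q-1}<|t|<R^{q+1}$. Moreover $\sum_q|\psi_q(t)|\le1$, with equality for $m^{-3K}\le|t|\le m$. Put $\phi_i^q=\operatorname{sgn}(a_i)\psi_q(t_i)$, which does not depend on $s_i$. By (4) and (6),

$$\sum_i\mathbb E\big[|D_iG|\,\mathbb 1_{|t_i|>m^{-3K}}\big]\le\sum_q\sum_i\mathbb E[\phi_i^qD_iG]\le\Big(25K\sum_qV(\phi^q)\Big)^{1/2}. \tag{12}$$

The diagonal terms of $\sum_qV(\phi^q)$ total at most $cm$. For a cross term, fix $i\ne l$ and $B=T-i-l$, and let $\mu=\max(|r_i(B)|,|r_l(B)|)$. Adding one of the two examples moves the other's residual by at most $|H_{il}(B)|\mu\le\mu/2$.

So $D_l\phi_i^q\,D_i\phi_l^q\ne0$ requires $R^{q-1}<3\mu/2$ and $\mu/2<R^{q+1}$. At most three values of $q$ qualify. For these, the Lipschitz bound gives

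$$|D_l\phi_i^q|\le2\pi_{li}+2R^2|H_{il}(B)|,$$

where $\pi$ refers to $b=a$. By (9) and Lemma 1, the cross terms total at most

$$c\,(R^2X_a+R^4m^2\beta^2)\le c\Lambda m.$$

Thus (12) is at most $c\sqrt{K\Lambda m}$. Since $K\le6\Lambda^2/\eta^2$, this proves (7). $\square$

## C Proof of Theorem 2

The score is very close to a low-degree polynomial in $s$, but without a margin this says nothing about its sign. We therefore approximate it at a sequence of adaptively chosen scales. The decision tree that chooses them adapts the critical-index method for threshold functions [12].

Here $o(1)$ refers to $m\to\infty$ with $\delta,\Lambda,\eta,\rho$ fixed, uniformly over pools and test points.

**Lemma 3.** *If $P$ is a polynomial of degree at most $D$ in $s$, then $\Pr[\operatorname{sgn}P(T)\ne\operatorname{sgn}P(T')]\le12D\sqrt\delta$.*

*Proof.* The theorem of [10] states that, for the sign of a polynomial of degree at most $D$ on the uniform cube $\{\pm1\}^n$, the expected number of coordinates whose flip changes the value is at most $8D\sqrt n$.

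We apply the block reduction of [8, 12]. Let $n=\lfloor1/\delta\rfloor$. Assign each index independently to at most one of $n$ blocks, with probability $\delta$ for each block. Draw the indicators twice in every block and once elsewhere. Let a uniform $\sigma\in\{\pm1\}^n$ choose one draw per block. Flipping a random coordinate of $\sigma$ then produces a pair distributed as $(T,T')$. Given the blocks and draws, $P$ has degree at most $D$ in $\sigma$. So the probability is at most $8D/\sqrt n\le12D\sqrt\delta$. $\square$

**Lemma 4.** $\ \max_j\Pr\big[|r_j(T-j)|\le m^{-3K-3}\big]=o(1)$.

*Proof.* The probability is at most $\Pr[j\in J_{K+1}]/\rho$. By Lemma 2, $|J_K|\le\eta/(4\beta)$ with probability $1-o(1)$. Suppose this holds and $j\in J_{K+1}$. By (8), $\sum_{i\in T}|H_{ij}|\ge\eta-o(1)$. Indices in $J_K$ contribute at most $\eta/4$, and entries of size at most $m^{-2}$ contribute at most $1/m$.

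Hence at least $\eta/(2\beta)=\Omega(m)$ indices $i$ satisfy the hypothesis of (10) with $k=K+1$. Removing any one of them moves $f_T(x_j)$ across one of two fixed thresholds. By (7) at the test point $x_j$, the expected number of such indices is $O(\sqrt m)$. Markov's inequality finishes the proof. $\square$

**The Tree:** Choose $t_0\ge1$ with $(1-\delta)^{t_0}\le\sqrt\delta$. We build a decision tree that makes $t_0$ queries to the indicators. At a query node $\nu$, let $U$ be the set of indices not yet queried. A bar denotes a quantity computed from the weighted version of (1), in which queried examples have their observed weights $s_i$ and examples in $U$ have weight $\rho$. Let $A_\nu=\max_{i\in U}|\bar a_i|$, and query an index $i_\nu$ that attains the maximum. Put $\theta=m^{-3K-4}$.

**Lemma 5.** *For large $m$, conditionally on $T$ reaching $\nu$:*

*(a) $f_T(x)$ lies in a fixed interval of length $m^2A_\nu$.*

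*(b) With probability $1-o(1)$, $|D_{i_\nu}f(x)|\ge\theta A_\nu$.*

*(c) With probability $1-o(1)$, $|f_T(x)-P_\nu(T)|\le\theta^4A_\nu$, for a fixed polynomial $P_\nu$ of degree $O(K)$.*

*Proof.* Restrict all vectors and matrices to $U$, and let $S=\operatorname{diag}(s_i-\rho)$. The resolvent identity and the normal equations give

$$a=\bar a-HS\bar a=\bar a-\bar HSa,\qquad f_T(x)=\bar f(x)+\bar r^\top Sa. \tag{13}$$

As in (8), $|\bar H_{ij}|\le\beta$ and $|\bar r_i|\le1+\Lambda$. The first identity gives $\|a\|_\infty\le(1+\Lambda)A_\nu$, and the last then gives (a).

For (b), the first identity also gives

$$|a_i-\bar a_i|\le\frac{\kappa}{\lambda m}\Big\|\sum_{l\in U}(s_l-\rho)\bar a_lx_l\Big\|.$$

The right side has second moment at most $\Lambda^2A_\nu^2/m$. So $|a_{i_\nu}|\ge A_\nu/2$ with probability $1-o(1)$. Lemma 4 remains valid after conditioning on at most $t_0$ indicators. Together with (3), these facts give $|D_{i_\nu}f(x)|\ge m^{-3K-3}A_\nu/4\ge\theta A_\nu$.

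For (c), let $L=36K+54$ and

$$P_\nu=\bar f(x)+\bar r^\top S\sum_{k=0}^{2L-1}(-\bar HS)^k\bar a.$$

By (13), the error is $\bar r^\top S(\bar HS)^{2L}a$. Independence gives $\mathbb E\|\bar HS\bar H\|_F^2\le m^3\beta^4=\Lambda^4/m$. So with probability $1-o(1)$ we have $\|(\bar HS)^2\|\le m^{-1/3}$, and the error is at most $m^{2-L/3}A_\nu=\theta^4A_\nu$. $\square$

*Proof of Theorem 2.* Call the root a *checkpoint*. Moving down the tree, call $\nu$ a checkpoint if $A_\nu<\theta^2A_\mu$, where $\mu$ is the last checkpoint above it. A checkpoint is *live* if $h_T(x)$ takes both values on the sets $T$ that reach it. By (a), a live checkpoint has $A_\mu>0$.

*The path of $T$ meets at most $c$ live checkpoints in expectation.* Suppose $T$ reaches a live checkpoint $\mu$. If it reaches another one, then the next checkpoint on its path is live, so (a) gives

$$|f_T(x)|\le m^2\theta^2A_\mu<\theta A_\mu/2.$$

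The event in (b) at $\mu$ does not depend on $s_{i_\mu}$. When it holds, this inequality fails for at least one value of $s_{i_\mu}$. So the conditional probability of meeting another live checkpoint is at most $\max(\rho,1-\rho)+o(1)$, which proves the claim.

*Flips can be charged to polynomials.* Let $I$ be the set of refreshed indices. Except with probability at most $\sqrt\delta$, the path of $T$ queries an index in $I$. Let $\nu$ be the first node that does, and let $\mu$ be the last checkpoint at or above $\nu$. Both $T$ and $T'$ reach $\nu$, and $A_\nu\ge\theta^2A_\mu$.

Let $T''$ be $T'$ with the indicator of $i_\nu$ toggled. Since $\nu$ is determined by $(T,I)$, the map $(T,I,T')\mapsto(T,I,T'')$ is an involution that changes probabilities by a factor of at most $c$. The number of nodes does not grow with $m$. So outside an event of probability $o(1)$, (b) and (c) hold for each of $T,T',T''$ at every node it reaches.

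Let $\omega=\theta^4A_\mu$. Define $\chi_\mu$ to be $1$ if $P_\mu>\omega$, $-1$ if $P_\mu<-\omega$, and $0$ otherwise. Suppose $h_T(x)\ne h_{T'}(x)$, so that $\mu$ is live. By (c), either $\chi_\mu(T)\ne\chi_\mu(T')$ or both values are zero. In the second case $|f_{T'}(x)|\le2\omega$, while (b) gives

$$|f_{T''}(x)-f_{T'}(x)|\ge\theta^3A_\mu>4\omega.$$

Then $\chi_\mu(T'')\ne0=\chi_\mu(T)$. Applying the involution,

$$\Pr[h_T(x)\ne h_{T'}(x)]\le\sqrt\delta+o(1)+c\sum_{\mu\text{ live}}\Pr\big[\mathcal E_\mu,\ \chi_\mu(T)\ne\chi_\mu(T')\big],$$

where $\mathcal E_\mu$ is the event that $T$ reaches $\mu$ and $I$ avoids the queries above $\mu$.

Given $\mathcal E_\mu$, the unqueried indicators undergo an ordinary refresh. The function $\chi_\mu$ is determined by the signs of two polynomials of degree $O(K)$. So Lemma 3 bounds each summand by $cK\sqrt\delta\,\Pr[T\text{ reaches }\mu]$. By the claim, the sum is at most $cK\sqrt\delta$. For large $m$ this absorbs the $o(1)$ term. $\square$

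## D Proof of Theorem 3

*Proof.* Let $G=\mathbb 1_{f_T(x)\ge0}$ and $v\in[0,\infty)^m$. By (4) and (5),

$$\sum_iv_i\,\mathbb E|D_iG|=\mathbb E\Big[G\sum_iv_i\xi_i\operatorname{sgn}(a_i)\operatorname{sgn}(r_i)\Big]\le\mathbb E\sup_{\phi\in\Phi}\Big|\sum_iv_i\xi_i\phi(i)\Big|,$$

where $\Phi$ consists of the functions $i\mapsto\operatorname{sgn}\langle u,x_i\rangle\,\operatorname{sgn}(y_i-\langle w,x_i\rangle)$ with $u,w\in\mathbb R^d$.

Each factor ranges over a class of VC dimension at most $d$. By Sauer's lemma, $\Phi$ has at most $(10e)^{2d}<2^{10d}$ patterns on $10d$ points, so its VC dimension is below $10d$.

For a class of sign functions of VC dimension at most $p\ge1$, real numbers $z_i$ and independent uniform signs $\sigma_i$, the standard chaining bound [13, §§2.2, 2.6] is

$$\mathbb E\sup_\phi\Big|\sum_i\sigma_iz_i\phi(i)\Big|\le c_0\sqrt p\,\|z\|_2,$$

with $c_0$ universal. Symmetrize and apply this with $z_i=v_i\xi_i$ to get $\sum_iv_i\mathbb E|D_iG|\le c\sqrt d\,\|v\|_2$. Now average over $x$ and take $v_i=C_i$. $\square$

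## E Proof of Theorem 4

In (a) and (c) all labels are $1$. Replacing any examples $(x_i,1)$ by $(-x_i,-1)$ leaves every $w_T$ unchanged, so the classes can be balanced.

*Proof of (a) and (b).* Let $n=\lfloor m/(4d)\rfloor\ge3\log_2m$, and choose $p$ with $4p(1-p)=-(1+\frac1{2n})$. Form a group of $n$ copies of each of the vectors

$$-e_1,\qquad e_d,\qquad\tfrac12(e_j+e_{j+1}),\qquad pe_j+(1-p)e_{j+1}\qquad(1\le j\le d-2).$$

All have norm at most $2$. Let $n_0$, $n_j^+$ and $n_j^-$ count the members of $T$ of the first, third and fourth kinds. The remaining examples, at least $m/2$ of them, are copies of $\zeta x$, where $x=e_{d-1}-e_d$. For each $i$, the set $T-i$ meets every group except with probability at most $m^{-2}$. Consider only sets that meet every group, and first take $\zeta=0$.

For (a), start with $\lambda=0$. The group vectors span $\mathbb R^d$, and all but $-e_1$ have inner product $1$ with the all-ones vector $\mathbf 1$. Hence $w_T=\mathbf 1-2n_0M_T^{-1}e_1$. For (b), give $-e_1$ the label $1$ and all other examples the label $0$. Then $w_T=-n_0M_T^{-1}e_1$.

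In both cases $M_T$ is tridiagonal and positive definite, with entry $(d-1,d)$ equal to zero. Since $\langle\mathbf 1,x\rangle=0$, the cofactor formula shows that $f_T(x)$ is a positive multiple of

$$(-1)^{d-1}\prod_{j=1}^{d-2}\Big(n_j^+-\big(1+\tfrac1{2n}\big)n_j^-\Big).$$

Each factor is nonzero, and is positive exactly when $n_j^+>n_j^-$. There are finitely many sets $T$, so these signs persist for small $\zeta>0$, and in (a) for small $\lambda>0$.

Each of the $2n(d-2)\ge m/12$ examples of the last two kinds flips its factor with probability $\binom{2n-1}{n}2^{-(2n-1)}\ge c/\sqrt n$. A flip changes the prediction on at least half of the pool. Hence $\bar C\ge(c/\sqrt n-m^{-2})/24\ge c\sqrt{d/m}$. $\square$

*Proof of (c).* Let $n=\lfloor m/2\rfloor$, $t=\lfloor m/8\rfloor$ and $u=\sqrt{m/(16t-8)}$. For small $\zeta>0$, the points

$$x_i=\big(u(1+\zeta i),\ \zeta^2(-10)^i\big)\quad(i\le n),\qquad x_i=(0,\zeta^3)\quad(i>n)$$

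lie in the unit disc. A vector $w$ is optimal if $\frac m{16}w=\sum_{i\in T}\tau_ix_i$ with $\tau_i\in[0,1]$, where $\tau_i=1$ whenever $\langle w,x_i\rangle<1$ and $\tau_i=0$ whenever $\langle w,x_i\rangle>1$.

Suppose $|T\cap[n]|\ge t$, and let $j$ be the $t$-th smallest element of $T$. Set $\tau_i=1$ for $i<j$ and for $i>n$, and $\tau_i=0$ for $j<i\le n$. Choose $\tau_j$ so that $\langle w,x_j\rangle=1$.

As $\zeta\to0$, we have $\tau_j\to1/2$, $w_1\to1/u$ and $w_2=O(\zeta^2)$. For $i\le n$,

$$\langle w,x_i\rangle-1=w_1u\,\zeta(i-j)+O(\zeta^4),$$

and for $i>n$ the margin tends to zero. So $w$ is optimal for small $\zeta$. Its second coordinate satisfies

$$\frac m{16}w_2=\zeta^2\Big(\tau_j(-10)^j+\sum_{i\in T,\,i<j}(-10)^i\Big)+O(\zeta^3).$$

The sum has absolute value at most $10^j/9$. Therefore the prediction on every $x_i$ with $i>n$ is $(-1)^j$. One small $\zeta$ works for all such $T$.

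Now fix $i\le t-2$. Adding $i$ moves $j$ from the $t$-th to the $(t-1)$-th smallest element of $T-i$. As $m\to\infty$, these two elements lie in $[n]$ and are adjacent with probability $1/2-o(1)$. Hence $C_i\ge1/4-o(1)$, and $\bar C\ge1/32-o(1)\ge1/40$.

Finally, let $p_k$ be the Fourier weight of $T\mapsto h_T(X)$ at degree $k$, averaged over $X$. The standard formulas are $m\bar C=\sum_kkp_k$ and $N_\delta=\frac12\sum_k\big(1-(1-\delta)^k\big)p_k$. By concavity in $k$, for $\delta\ge1/m$,

$$N_\delta\ge\tfrac12\big(1-(1-\delta)^m\big)\bar C\ge1/130.\qquad\square$$
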